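# What Is Selective Escalation Worth? Sharp Limits for Gold–Silver Labeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling pipelines often buy several cheap, noisy *silver* labels for an instance and then decide whether to escalate it to an expert for a *gold* label. A simpler design, which we call *routing*, never escalates: before any label is seen, each instance is assigned either to the expert or to sequential silver labeling. We ask how much budget the option to escalate can save.

For binary labels with independent, symmetric silver errors of known rate, the answer is a universal constant. Every adaptive policy is matched in accuracy by a routing policy that uses, in expectation, at most 1.64 times as many labels of each kind. This holds for all priors, error rates, prices and budgets. We determine the best constant exactly, and it corresponds to a largest possible saving between 38.8% and 39%. For any menu of silver channels that treats the two classes alike, the factor is at most 2, and its worst case tends to $e/(e-1)$ as the initial prediction becomes confident. When the difficulty of an instance is hidden, the factor is unbounded. At high accuracy, the largest saving is then exactly the Pietra inequality index of that difficulty.

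## 1. Introduction

### 1.1. Motivation and Our Contributions

Expert labels are accurate and expensive, while crowd workers and automated judges are cheap and can be queried repeatedly. The collaborative adaptive labeling (CAL) framework (Anonymous, n.d.) gives the cheap labels two roles. In their *prediction role*, they are aggregated into a better label. In their *diagnostic role*, they indicate which instances should go to the expert. The CAL paper supports the second role with an argument about ranking quality, and with experiments against gold-only sampling and randomly allocated silver labels.

This leaves open what the diagnostic role adds to the prediction role. When silver labels contradict the prediction model, one can escalate, but one can also buy more silver labels. If that is too expensive, the instance could have gone to the expert at the start. The natural benchmark is therefore the best policy that uses both sources but never uses both on one instance. Our results compare escalation with this benchmark.

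First, we find the exact worst-case value of escalation in the model behind CAL's posterior update (Theorem 3.1). It is a factor $\kappa^*$ with $1.633<\kappa^*<1.640$. The bound is nonasymptotic and applies to gold and silver spending separately. A single routing policy matches the error, the entropy and the posterior variance at once.

Second, we allow any number of silver channels with different prices and output distributions (Theorem 3.2). If the menu is unchanged by exchanging the classes, the factor is at most 2. Its sharp limit for confident predictions is $e/(e-1)$.

Third, we identify when escalation is worth much more (Theorem 4.1). This happens when silver labels reveal how expensive an instance will be to resolve, as they do under class-dependent noise or latent error rates.

### 1.2. Related Literature

**Routing and cascades.** Dekoninck et al. (2025) derive optimal routing and cascading strategies. Kiyani et al. (2026) and Noorani et al. (2026) characterize optimal deferral from a weak source to a strong one, and the latter allow repeated weak samples. Bouchard (2026) gives optimality conditions for cascades and measures the benefit of added depth empirically. Ham et al. (2026) obtain asymptotically optimal escalation for testing a population proportion, with at most one automated report per item. These works characterize optimal policies or measure gains on particular instances. To our knowledge, no earlier result bounds the gain from escalation uniformly over instances and budgets when noisy labels can be repeated.

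**Commitment in costly search.** The results closest in form concern Pandora's box problems, where committing to a mode of inspection loses only a constant factor (Guha et al., 2008; Beyhaghi & Kleinberg, 2019). We take from Scully & Doval (2024) the idea of comparing, item by item, a randomized commitment with an adaptive policy whose costs are inflated. They obtain a factor $4/3$, and Chawla et al. (2024) obtain $\sqrt2$ for partial inspection. Those two constants concern boxes whose value is revealed exactly by one inspection, and they do not apply to repeated noisy tests.

**Sequential testing.** We use the classical Bayesian theory of sequential tests (Wald, 1945; Arrow et al., 1949). Identity (1) below is Wald's identity, written as a cost of posteriors as in Morris & Strack (2019). Lagrangian decompositions and indices for crowd labeling appear in Hu & Frazier (2016). The sample-size estimates in Theorem 4.1 follow the method of Chernoff (1959).

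## 2. Problem Setup

We condition on the features of $n$ instances. Instance $i$ has a gold label $Y_i\in\{0,1\}$ with $\mathbb P(Y_i=1)=p_i\in(0,1)$. Given $Y_i$, its silver labels are independent, and each is wrong with probability $\varepsilon_i\in(0,1/2)$. Instances are independent, and $p_i,\varepsilon_i$ are known. In CAL's terminology, the G-model and the D-model are correct. A silver label costs $c_s$. A gold label costs $c_g$ and reveals $Y_i$.

A *policy* buys labels sequentially, using all past observations and external randomness, and then labels every instance. We require finite expected cost and do not limit the number of stages. For instance $i$, write $R_i$ for the error probability, $q_i$ for the probability of buying gold, and $C_i$ for the expected silver spending.

A *routing policy* treats instances independently. For each one it first tosses a possibly biased coin. It then either buys the gold label or runs a sequential silver-only rule, which may buy nothing.

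**Definition 2.1 (Escalation ratio).** A routing policy *$\kappa$-matches* a policy if its corresponding quantities satisfy
$$R_i'\le R_i,\qquad q_i'\le\kappa q_i,\qquad C_i'\le \kappa C_i\qquad\text{for every }i.$$
The *escalation ratio* $\rho$ of an instance is the infimum of the $\kappa\ge1$ for which every policy on that instance is $\kappa$-matched.

If all instances have $\rho\le\kappa$, then escalation saves at most a fraction $1-1/\kappa$ of the expected budget, at any prices and any target accuracy.

Let $h(x)=\min(x,1-x)$. An *uncertainty measure* is a concave function $f$ on $[0,1]$ with $f(x)=f(1-x)$ and $f(0)=0$. Examples are $h$, entropy and $x(1-x)$. We write $\hat p_i$ for the final posterior probability of $Y_i=1$, so that $\hat p_i=Y_i$ after a gold label.

## 3. Escalation under Symmetric Noise

We first express silver spending in terms of posteriors (Section 3.1). We then give the sharp constant (Section 3.2) and the extension to several channels (Section 3.3). Proofs are in the Appendix.

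### 3.1. Warm-up: The Cost of Moving a Posterior

Consider one instance with prior $p$, and let $p_t$ be its posterior after $t$ silver labels. Define
$$w=\log\frac{1-\varepsilon}{\varepsilon},\qquad K=(1-2\varepsilon)w,\qquad \psi(x)=(1-2x)\log\frac{1-x}{x}.$$
The process $(2Y-1)\operatorname{logit}p_t$ has independent increments $\pm w$ with mean $K$. Its conditional mean given the labels is $\psi(p_t)$. Wald's identity therefore gives, for every stopping time $\tau$ with finite mean,
$$K\,\mathbb E\tau=\mathbb E\psi(p_\tau)-\psi(p).\tag{1}$$
The function $\psi$ is symmetric about $1/2$ and convex, with
$$J(x):=-\psi'(x)=2\log\frac{1-x}{x}+\frac{1-2x}{x(1-x)},\qquad \psi''(x)=\frac1{x^2(1-x)^2}.$$

### 3.2. The Sharp Constant

For $0<p<b\le1/2$, define
$$s(p,b)=\frac{\psi(p)-\psi(b)}{b\,J(p)},\qquad s^*=\sup_{0<p<b\le 1/2}s(p,b),\qquad \kappa^*=\frac1{1-s^*}.$$

**Theorem 3.1 (Value of escalation).**

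*(a) We have $0.388<s^*<0.390$, and hence $1.633<\kappa^*<1.640$.*

*(b) For every $\kappa>\kappa^*$, every policy on every pool is $\kappa$-matched by a routing policy. The routing policy can be chosen so that also $\mathbb Ef(\hat p_i')\le\mathbb Ef(\hat p_i)$ for all $i$ and all uncertainty measures $f$.*

*(c) Let $0<p<b\le1/2$ and $\kappa<1/(1-s(p,b))$. For some error rate and prices, there is a policy on an instance with prior $p$ such that every routing policy with no larger error costs more than $\kappa$ times as much.*

*In particular, $\sup_{p,\varepsilon}\rho=\kappa^*$.*

The policy in (c) is simple. It accepts the model's prediction once agreeing votes lead by one, and escalates once dissenting votes lead by a fixed number $k$. The worst case is approached with weak silver labelers and a small budget per instance.

Part (b) also bears on model evaluation. The posterior factorizes over instances under any policy. The posterior mean of the pool score $n^{-1}\sum_iY_i$ therefore has mean squared error $n^{-2}\sum_i\mathbb E[\hat p_i(1-\hat p_i)]$, and the routing policy matches this error too.

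### 3.3. Channel-Aware Silver Labeling

A *channel* is a pair $(Q_0,Q_1)$ of distinct, fully supported distributions on a finite alphabet, together with a positive price. Each query returns an independent draw from $Q_Y$. A policy may now choose adaptively from a finite *menu* of channels.

The menu is *flip-invariant* if, whenever it contains $(Q_0,Q_1)$, it also contains $(Q_1,Q_0)$ at the same price, up to renaming outputs. This covers the channel-aware extension of CAL. It also covers labelers who abstain or report confidence in the same way for both classes.

**Theorem 3.2 (Arbitrary flip-invariant menus).** *For every flip-invariant menu and prior $p$,*
$$\rho\le\min\Big\{2,\ \frac1{2h(p)}\Big\}.$$
*As $h(p)\to0$, the supremum of $\rho$ over all such menus is*
$$\frac{e}{e-1}+O\big(h(p)^{1/3}\big).$$

In particular, $\rho=1$ at $p=1/2$. Without an informative initial prediction, escalating on disagreement among silver labels saves nothing.

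The supremum of $\rho$ over all menus and all priors lies in $[\kappa^*,2]$. We have not determined it.

## 4. Escalation under Hidden Difficulty

We now let an unobserved state govern the silver labels. The state $\theta$ ranges over a finite set $\Theta$ with prior probabilities $\pi_\theta>0$. The gold label is a nonconstant function $y(\theta)$, possibly multiclass. Given $\theta$, silver labels are independent draws from $Q_\theta$, and these distributions are distinct and fully supported on a finite alphabet. Define the *difficulty*
$$d(\theta)=\max_{\theta':\,y(\theta')\ne y(\theta)}\frac1{\mathrm{KL}(Q_\theta\|Q_{\theta'})}.$$

**Theorem 4.1 (Savings from hidden difficulty).** *Fix $\gamma>0$, and let $c_s=1$ and $c_g=\gamma\log(1/\delta)$. Let $B_\delta$ and $B_\delta^{\rm route}$ be the infimal expected costs of error at most $\delta$, over all policies and over routing policies respectively. As $\delta\to0$,*
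$$\frac{B_\delta}{\log(1/\delta)}\to\mathbb E\min(d,\gamma),\qquad \frac{B^{\rm route}_\delta}{\log(1/\delta)}\to\min(\mathbb Ed,\gamma).$$
*The limiting fraction saved by escalation is largest at $\gamma=\mathbb Ed$, where it equals the Pietra index*
$$\frac{\mathbb E|d-\mathbb Ed|}{2\,\mathbb Ed}.$$

Suppose $d$ takes two values with ratio $A>1$, and the larger value has prior odds $A^{-1/2}$. The index is then $(\sqrt A-1)/(\sqrt A+1)$, so routing costs $(1+\sqrt A)/2$ times as much as escalation. The ratio $A$ is unbounded in each of the following cases.

- **Class-dependent noise.** One class has error rate $1/3$, and the error rate of the other tends to $0$.
- **Latent error rates.** Errors are symmetric, but their unobserved rate is either $1/10$ or a value tending to $1/2$.

Thus neither the symmetry nor the knowledge of the error rate can be dropped from Theorem 3.1.

## 5. A Worked Example

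Take $p=1/33$, $\varepsilon=1/3$, $c_s=1$ and $c_g=7$. Accept the prediction $0$ once agreeing votes lead by one, and escalate once dissenting votes lead by two. The exit posteriors are $1/65$ and $1/9$. This policy escalates with probability $12/77$ and buys $19/11$ silver labels on average. It reduces the error from $1/33$ to $1/77$ at expected cost $31/11\approx2.82$.

For every reachable posterior $x$, the value $h(x)$ lies outside $(1/65,1/33)$. Hence $\psi(h(x))$ is at least the value at $h(x)$ of the line through the graph of $\psi$ at these two points. By (1), every silver-only rule then pays at least $7197/32$ per unit of error removed. Gold pays $231$, which is more. Every routing policy with error at most $1/77$ therefore costs at least $\frac{7197}{32}\cdot\frac4{231}\approx3.89$. Escalation saves more than 27% here, against the universal ceiling of 39%.

## Impact Statement

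These results help decide whether a pipeline needs a hand-off from crowd to expert. They assume known probabilities, independent instances, equal losses for the two kinds of error, expected budgets and unlimited stages. They do not cover retraining of the base models or design-based confidence intervals. Theorem 4.1 shows that they should not be used to justify removing expert review when instance difficulty is uncertain.

## References

Anonymous. Collaborative adaptive labeling with imperfect labelers and selective expert escalation. Manuscript under review at ICML, n.d.

Arrow, K. J., Blackwell, D., and Girshick, M. A. Bayes and minimax solutions of sequential decision problems. *Econometrica*, 17, 1949.

Beyhaghi, H. and Kleinberg, R. Pandora's problem with nonobligatory inspection. arXiv:1905.01428, 2019.

Bouchard, D. Is escalation worth it? On the depth of LLM cascades. arXiv:2605.06350, 2026.

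Chawla, S., Christou, D., Harlev, A., and Scully, Z. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

Chernoff, H. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

Dekoninck, J., Baader, M., and Vechev, M. A unified approach to routing and cascading for LLMs. arXiv:2410.10347, 2025.

Guha, S., Munagala, K., and Sarkar, S. Information acquisition and exploitation in multichannel wireless networks. Preprint, 2008.

Ham, D. W., Zhao, X., Jasin, S., and Yang, F. Human-AI-powered hypothesis testing: Cost-aware selective AI scoring and sequential human escalation. arXiv:2609.28859, 2026.

Hu, W. and Frazier, P. I. Bayes-optimal effort allocation in crowdsourcing: Bounds and index policies. In *AISTATS*, 2016.

Kiyani, S., Noorani, S., Pappas, G., and Hassani, H. When to trust the cheap check: Weak and strong verification for reasoning. arXiv:2602.17633, 2026.

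Morris, S. and Strack, P. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

Noorani, S., Kiyani, S., Pappas, G., and Hassani, H. Disagreement-guided weak-to-strong routing. arXiv:2610.22245, 2026.

Scully, Z. and Doval, L. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv:2410.19011, 2024.

Wald, A. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16, 1945.

## A. Proofs

### A.1. Preliminaries

This subsection applies to any flip-invariant menu, including the single channel of Section 2.

**Reduction to one instance.** The gold labels and complete silver sequences of all other instances are independent of instance $i$. Treating them as external randomness turns a pool policy into a policy for instance $i$ alone. It therefore suffices to match single-instance policies.

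By symmetry, assume $p\le1/2$. We may discard silver labels bought after gold and use the Bayes label at the end. A policy then stops silver labeling at a time $\tau$ and buys gold on an event $G$, with
$$q=\mathbb P(G),\qquad R=\mathbb E[h(p_\tau);G^c],\qquad \mathbb Ep_\tau=p.$$

**The silver-only value.** For a fixed silver-only rule, let $C_y$ be its expected cost and $\alpha_y$ its probability of outputting $1$, given $Y=y$. At prior $x$, its cost and error satisfy
$$C(x)=(1-x)C_0+xC_1,\qquad x-R(x)=x\alpha_1-(1-x)\alpha_0.\tag{2}$$
For $\lambda\ge0$, let $S_\lambda(x)=\inf\{C(x)+\lambda R(x)\}$ over these rules.

As a function of $x$, $S_\lambda$ is concave and symmetric, with $0\le S_\lambda\le\lambda h$. It is therefore nondecreasing on $[0,1/2]$. It is also continuous and nondecreasing in $\lambda$. Conditioning on the first action gives the Bellman equation
$$S_\lambda(x)=\min\Big\{\lambda h(x),\ \min_k\big[c_k+\mathbb E_kS_\lambda(x')\big]\Big\},\tag{3}$$
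where $c_k$ is the price of channel $k$ and $x'$ is the posterior after one query to it. Appending a nearly optimal rule to the silver phase of any policy gives
$$C\ge S_\lambda(p)-\mathbb ES_\lambda(p_\tau).\tag{4}$$

**The index.** For $0<x\le1/2$, define
$$\Lambda(x)=\inf\frac{C(x)}{x-R(x)},$$
over silver-only rules with $R(x)<x$. This is finite because the channels are informative, and positive because their prices are positive. We have $S_\lambda(x)=\lambda x$ exactly when $\lambda\le\Lambda(x)$.

By (2), $C(x)/x$ is nonincreasing and $(x-R(x))/x$ is nondecreasing. So $\Lambda$ is nonincreasing. Consequently,
$$\lambda\ge\Lambda(p)\ \Longrightarrow\ \text{querying attains the minimum in (3) at every }x\in[p,1-p].\tag{5}$$
For $\lambda>\Lambda(p)$ this holds because $S_\lambda<\lambda h$ on that interval. The case $\lambda=\Lambda(p)$ follows by continuity.

**Lemma A.1 (Dual criterion).** *Let $\kappa\ge1$. Suppose that every policy and every $\lambda\ge\Lambda(p)$ satisfy*
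$$\kappa(C+qg)+\lambda R\ge g,\qquad\text{where } g=S_\lambda(p).\tag{6}$$
*Then for every $\kappa'>\kappa$, every policy is $\kappa'$-matched by a routing policy with $q'\ge q$.*

*Proof.* On $0\le\lambda\le\Lambda(p)$ we have $g=\lambda p$, so (6) is affine in $\lambda$. It holds at both endpoints, and hence for all $\lambda\ge0$.

If $\kappa'q\ge1$, buy gold at once. If $q=0$ or $C=0$, the policy is already a routing policy. In the remaining case $q<1$, so $R>0$ by full support.

Let $\mathcal K$ be the set of pairs $(r,c)$ for which some silver-only rule has error at most $r$ and cost at most $c$. This set is convex and upward closed, and the infimum of its first coordinate is $0$. By (6), the point $(r,c)=(R,\kappa C)/(1-\kappa q)$ satisfies $c+\lambda r\ge S_\lambda(p)$ for all $\lambda\ge0$. By the separating hyperplane theorem, it lies in the closure of $\mathcal K$.

The point $(R,\kappa'C)/(1-\kappa'q)$ is strictly larger in both coordinates, so it lies in $\mathcal K$. Buy gold with probability $\kappa'q$, and otherwise run the corresponding silver-only rule. □

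We will also use the following bound, for $0<\eta<1$ and $b\ge p$:
$$\frac1b\int_p^b\Big(\frac pu\Big)^{\eta}du\le\eta^{\eta/(1-\eta)}.\tag{7}$$
The left side is maximized when $(b/p)^{1-\eta}=1/\eta$, and equality holds there.

### A.2. Proof of Theorem 3.1

#### A.2.1. THE NUMERICAL BOUNDS

For the lower bound,
$$s\Big(\frac1{28},\frac1{10}\Big)=\frac{(83/7)\log3}{6\log3+728/27}>0.388.$$

For the upper bound, we show that $-xJ'(x)/J(x)\ge8/9$ on $(0,1/2)$. With $z=(1-x)/x$, this is equivalent to
$$z+27+\frac{35}z+\frac9{z^2}\ge16\log z.$$
The tangent line at $z=18$ gives $16\log z\le30.25+8z/9$. Also $z/9+35/z\ge2\sqrt{35}/3>3.9$. Together these prove the inequality.

Hence $J(u)\le J(p)(p/u)^{8/9}$ for $p\le u\le1/2$. By (7), $s^*\le(8/9)^8<0.390$. This proves (a).

#### A.2.2. AN AFFINE CERTIFICATE

The ratio $\rho$ does not depend on prices, so set $c_s=K$. Posteriors stay on the lattice $\{x_j\}_{j\in\mathbb Z}$ defined by $\operatorname{logit}x_j=\operatorname{logit}p+jw$. Fix $\lambda\ge\Lambda(p)$ and write
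$$S=S_\lambda,\quad g=S(p),\quad a=x_{-1},\quad \sigma=\frac{g-S(a)}{p-a}\ge0,\quad \ell(x)=g+\sigma(x-p).$$

**Lemma A.2.** *Every lattice point $b$ satisfies $S(b)\le\ell(b)$ and $S(b)-g\le s^*\ell(b)$.*

*Proof.* Concavity gives $S\le\ell$ outside $(a,p)$, which proves the first claim. It also gives $\ell(0)\ge0$, so $\ell(b)\ge\sigma b$. It remains to show that
$$S(b)-g\le s^*\sigma b.\tag{8}$$
This is immediate if $S(b)\le g$. It follows from the first claim if $b-p\le s^*b$. So assume $p<b<1-p$ and $1-s^*-p/b>0$.

**Step 1: The value is affine up to $\psi$.** Let $x_m$ be the largest lattice point not exceeding $1-p$, and put $F=S+\psi$. By (1) and (5), $F(x)=\mathbb EF(x')$ at $x_0,\dots,x_m$. The posterior is a nearest-neighbor martingale on the lattice. Hence $F$ agrees with an affine function on $x_{-1},\dots,x_{m+1}$. Call its slope $\beta$, and define
$$D=\frac{\psi(a)-\psi(p)}{p-a},\qquad D_+=\frac{\psi(p)-\psi(x_1)}{x_1-p}.$$
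Then $\sigma=\beta+D$, and the chord of $S$ over $[p,x_1]$ has slope $\beta+D_+$.

Let $P=(1-p)(1-\varepsilon)+p\varepsilon$ be the probability of stepping from $p$ to $a$. Bayes' rule gives the first two identities below. The third is (1) with $\tau=1$.
$$P(p-a)=p(1-p)(1-2\varepsilon),\qquad P(1-2a)=1-\varepsilon-p,\qquad P(p-a)(D-D_+)=K.\tag{9}$$

**Step 2: Symmetry bounds the slope.** Let $y=1-x_{m+1}$, which lies in $[a,p)$. Since $F$ is symmetric, $S$ is concave and $\psi$ is convex,
$$\beta(1-y-p)=F(y)-F(p)\le-(\beta+D_+)(p-y)+D(p-y).$$
Thus $\beta(1-2y)\le(D-D_+)(p-y)$. The ratio $(p-y)/(1-2y)$ decreases in $y$, so (9) gives
$$\beta\le\frac{(D-D_+)(p-a)}{1-2a}=\frac{(1-2\varepsilon)w}{1-\varepsilon-p}\le\frac w{1-p}.$$

**Step 3: Discreteness provides slack.** With $L=\log\frac{1-p}p$, we have $\psi(a)=(1-2a)(L+w)$. By (9),
$$D=2L+\frac{(1-\varepsilon-p)\,w}{p(1-p)(1-2\varepsilon)}.$$
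Now $1-\varepsilon-p=\frac12[(1-2\varepsilon)+(1-2p)]$ and $w\ge2(1-2\varepsilon)$. Therefore
$$\Delta:=D-J(p)\ge\frac{w}{2p(1-p)}.$$
With Step 2, this gives $\beta\le2p\Delta$.

**Step 4: The slack absorbs the slope.** The definition of $s^*$ and the symmetry of $\psi$ give $\psi(p)-\psi(b)\le s^*bJ(p)$. By Step 1,
$$S(b)-g\le s^*bJ(p)+\beta(b-p).$$
Since $\sigma=J(p)+\Delta+\beta$, inequality (8) follows from
$$\beta\Big(1-s^*-\frac pb\Big)\le2p(1-s^*-p)\Delta\le\frac{(1-s^*)^2}2\Delta\le s^*\Delta.$$
The last step uses $s^*>1/3$. □

#### A.2.3. MATCHING THE ERROR

Take $\kappa=\kappa^*$, so that $\kappa s^*=\kappa-1$. Using (4), then $\lambda h\ge S$, and then Lemma A.2,
$$\begin{aligned}
\kappa(C+qg)+\lambda R&\ge\kappa g-\kappa\,\mathbb E[S(p_\tau)-g;G]-(\kappa-1)\,\mathbb E[S(p_\tau);G^c]\\
&\ge\kappa g-(\kappa-1)\,\mathbb E\ell(p_\tau)=g.
\end{aligned}$$
Lemma A.1 now proves the first assertion of (b).

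#### A.2.4. MATCHING ALL UNCERTAINTY MEASURES

The law of $(p_\tau,\mathbf 1_G)$ determines $q$ and every $\mathbb Ef(\hat p)$. By (1), it also determines $C$.

This law is a mixture of laws with at most two atoms, each with mean posterior $p$. To see this, keep the atoms with posterior $p$. For each pair of atoms with posteriors $u<p<v$ and masses $m_u,m_v$, give their two-point law the weight $m_um_v(v-u)/\mathbb E(p_\tau-p)_+$. That two-point law is realized by querying until the posterior reaches $u$ or $v$.

A mixture of routing policies for one instance is a routing policy, so it suffices to match each component. A component with no gold exit is already a routing policy. A component with only gold exits is matched by buying gold at once.

Otherwise there is exactly one non-gold exit $z$. The error is $(1-q)h(z)$ and the expected uncertainty is $(1-q)f(z)$. Take the matching routing policy from Lemma A.1, which has $q'\ge q$. Let $r$ be the error of its silver-only branch, so that $(1-q')r\le(1-q)h(z)$.

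The function $\bar f(x)=f(\min(x,1/2))$ is concave and nondecreasing, with $\bar f(0)=0$ and $f=\bar f\circ h$. By Jensen's inequality and concavity,
$$\mathbb Ef(\hat p')\le(1-q')\bar f(r)\le(1-q)\,\bar f\Big(\frac{1-q'}{1-q}\,r\Big)\le(1-q)f(z).$$
The routing policy does not depend on $f$, so (b) follows.

#### A.2.5. SHARPNESS

For an integer $k\ge1$, choose $\varepsilon$ so that $x_k=b$. Set $c_s=K$ and $c_g=pJ(p)$.

Convexity and symmetry give $\psi(x)\ge\psi(p)+J(p)(p-h(x))$. By (1), a silver-only rule with error $r$ therefore costs at least $J(p)(p-r)$. Immediate gold satisfies the same bound. Hence so does every routing policy.

Now query until the posterior reaches $a=x_{-1}$ or $b$. Output $0$ at $a$, and escalate at $b$. Since $(1-q)a+qb=p$, the error is $p-qb$. Routing needs cost at least $qbJ(p)$ to match it. By (1), and with $D$ as above, this policy costs
$$q\big[(b-p)D-\psi(p)+\psi(b)+pJ(p)\big].$$
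As $k\to\infty$, we have $a\to p$ and $D\to J(p)$. The displayed cost divided by $qbJ(p)$ therefore tends to $1-s(p,b)$. This proves (c). □

### A.3. Proof of Theorem 3.2

With several channels, posteriors need not lie on a lattice. We instead bound $\rho$ through the rate at which the index $\Lambda$ decays.

#### A.3.1. REDUCTION TO THE INDEX

**Lemma A.3.** *For every $\lambda$, we have $S_\lambda'\le\Lambda$ almost everywhere on $(0,1/2)$. Moreover, $\rho\le1/(1-\bar s)$, where*
$$\bar s=\sup_{p\le b\le1/2}\ \frac1b\int_p^b\frac{\Lambda(u)}{\Lambda(p)}\,du\le 1-2p.$$

*Proof.* Write $S=S_\lambda$, and suppose $S$ is differentiable at $u<1/2$. Then $S'(u)\ge0$ and
$$S(x)=S(h(x))\le S(u)+S'(u)(h(x)-u).$$
By (4), every silver-only rule at prior $u$ has $C(u)\ge S'(u)(u-R(u))$. This proves the first claim. The bound $\bar s\le1-2p$ holds because $\Lambda$ is nonincreasing.

Let $\lambda\ge\Lambda(p)$ and $g=S(p)$. Integrating the first claim gives $S(x)-g\le\bar s\,\Lambda(p)h(x)$ for all $x$. For any policy, concavity of $h$ gives $\mathbb E[h(p_\tau);G]\le p-R$. With (4), we obtain
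$$C+qg\ge g-\lambda R-\mathbb E[S(p_\tau)-g;G]\ge g-\lambda R-\bar s\,\Lambda(p)(p-R).\tag{10}$$

Take $\lambda=\Lambda(p)$ in (10), where $g=\Lambda(p)p$. This gives
$$C+qg\ge(1-\bar s)\Lambda(p)(p-R).$$
This last inequality persists for larger $\lambda$, because $g$ is nondecreasing in $\lambda$. Substituting it into (10) yields $(C+qg)/(1-\bar s)\ge g-\lambda R$. Now apply Lemma A.1. □

#### A.3.2. DECAY OF THE INDEX

Since $\Lambda$ is monotone, its elasticity $\eta(x)=-x\Lambda'(x)/\Lambda(x)$ exists almost everywhere. The increment of a nonincreasing function is at most the integral of its derivative. Applied to $\log\Lambda$, this shows that
$$\eta\ge\eta_0\text{ almost everywhere on }[x,u]\ \Longrightarrow\ \Lambda(u)\le\Lambda(x)(x/u)^{\eta_0}.\tag{11}$$

**Lemma A.4.** *For almost every $x\in(0,1/2)$, we have $\eta(x)\ge1/2$. For almost every $x\le1/8$, we also have $\eta(x)\ge(1-x^{1/3})^3$.*

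*Proof.* Fix a point $x$ at which $\Lambda$ is differentiable. Rescale prices so that $\Lambda(x)=1$, and let $S=S_1$. Then $S(x)=x$.

**Step 1: Express the elasticity as a share of the risk.** Start at prior $x$ and query a channel that minimizes (3). Keep doing so until the first time $\tau\ge1$ with $S(p_\tau)=h(p_\tau)$, and then output the Bayes label.

By (3) and (5), $S(p_t)$ plus the accumulated cost is a martingale up to $\tau$. Since $S$ is bounded and prices are positive, $\mathbb E\tau<\infty$. The rule is therefore optimal, as is its continuation from every history. Its cost and error satisfy $C=x-R>0$.

For this fixed rule, $C(u)/(u-R(u))$ is at least $\Lambda(u)$ near $x$, with equality at $x$. The two derivatives therefore agree at $x$. Differentiating with (2) gives $\eta(x)=(C_0+\alpha_0)/C$. Thus
$$(1-x)\eta(x)=M/C,\qquad M:=(1-x)(C_0+\alpha_0).$$
Here $M$ is the expected cost plus error incurred on the event $\{Y=0\}$. A query made at posterior $p_t$ contributes its price times $1-p_t$ to $M$.

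**Step 2: Account for the cost before each level.** Let $H(u)=u-S(u)$. This function is convex and nonnegative, with $H(0)=H(x)=0$. In particular, $H(u)/u$ is nondecreasing.

For $v\in[x,1/2]$, let $\tau_v$ be the smaller of $\tau$ and the first time that $p_t>v$. Let $E_v=\{p_{\tau_v}>v\}$. Write
$$E=E_{1/2},\qquad z=p_{\tau_{1/2}},\qquad m=\mathbb P(Y=1,E)=\mathbb E[z;E].$$
By optional stopping, the expected cost before $\tau_v$ is $A_v=\mathbb EH(p_{\tau_v})$. Since $E_v\supseteq E$,
$$A_v\ge\frac{H(v)}v\,\mathbb E[p_{\tau_v};E_v]=\frac{H(v)}v\,\mathbb P(Y=1,E_v)\ge m\,\frac{H(v)}v.\tag{12}$$
Outside $E$, the rule has stopped with $z\le1/2$, so $H(z)=0$. Hence $A_{1/2}=\mathbb E[z-S(z);E]$. On $E$, the expected remaining cost is at most $S(z)$. It follows that $C\le m$.

**Step 3: Bound $M$ from below.** For $t<\tau_{1/2}$,
$$1-p_t\ge\frac12+\int_x^{1/2}\mathbf 1\{t<\tau_v\}\,dv.$$
By (12), queries made before $\tau_{1/2}$ contribute at least $A_{1/2}/2+mI$ to $M$, where
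$$I=\int_x^{1/2}\frac{H(v)}v\,dv.$$

On $E$, let $r_y$ be the expected cost plus error of the continuation, given $Y=y$. Then $(1-u)r_0+ur_1\ge S(u)$ for all $u$, with equality at $z>1/2$. Comparing $u=z$ with $u=1-z$ and using the symmetry of $S$ gives $r_0\ge r_1$. So $r_0\ge S(z)$, and
$$M\ge mI+\mathbb E\Big[\frac{z-S(z)}2+(1-z)S(z);E\Big].$$
Since $S(z)\le1-z$, the integrand is at least $z^2-z+\frac12$, which is at least $(\sqrt2-1)z$. Together with $C\le m$, this gives
$$(1-x)\eta(x)\ge\sqrt2-1+I.\tag{13}$$

**Step 4: Feed the bound back.** Inequality (13) holds at every point of differentiability, so $\eta\ge2/5$ almost everywhere. By (11) and Lemma A.3, $H'(u)\ge1-(x/u)^{2/5}$ almost everywhere on $[x,1/2]$. Therefore
$$I=\int_x^{1/2}H'(u)\log\frac1{2u}\,du\ge\frac{j(2x)}2,$$
where
$$j(y)=\int_y^1\Big(1-\big(\tfrac yv\big)^{2/5}\Big)\log\frac1v\,dv=1-\tfrac{25}9y^{2/5}+\tfrac{16}9y-\tfrac23y\log y.$$
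The function $j$ is convex on $(0,1]$, because $j''(y)=\frac23(y^{-8/5}-y^{-1})$. Also $j(1/4)>0.08$ and $-0.518<j'(1/4)<-0.517$. Its tangent line at $1/4$ gives $j(y)+y/2>0.19$ on $(0,1]$.

Hence $I>0.095-x/2$. By (13), $(1-x)\eta(x)>(1-x)/2$, which is the first claim.

**Step 5: Small priors.** The first claim, (11) and Lemma A.3 give $H'(u)\ge1-\sqrt{x/u}$ almost everywhere on $[x,1/2]$. So $H(v)\ge(\sqrt v-\sqrt x)^2$ there. Counting only the queries made before $\tau_v$ and using (12),
$$\eta(x)\ge\frac MC\ge\frac{(1-v)A_v}{m}\ge(1-v)\big(1-\sqrt{x/v}\big)^2.$$
For $x\le1/8$, take $v=x^{1/3}$. □

#### A.3.3. COMPLETING THE PROOF

By Lemma A.4, (11) and (7), we have $\bar s\le1/2$. Lemma A.3 then gives $\rho\le\min\{2,1/(2p)\}$.

Now let $p\le1/288$. For $b\ge36p$, the bound $\eta\ge1/2$ shows that the expression defining $\bar s$ is at most $2\sqrt{p/b}\le1/3$. For $b\le36p$, apply (11) and (7) with $\eta_0=(1-(36p)^{1/3})^3$. The expression is then at most
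$$\eta_0^{\eta_0/(1-\eta_0)}=\frac1e+O(p^{1/3}).$$
Thus $\rho\le e/(e-1)+O(p^{1/3})$, uniformly over menus.

Conversely, $s(p,ep)=1/e+O(p\log(1/p))$. Theorem 3.1(c) therefore supplies the matching lower bound. □

### A.4. Proof of Theorem 4.1

Put $N=\log(1/\delta)$. Let $Z_t^{\theta,\theta'}$ be the log-likelihood ratio of $\theta$ against $\theta'$ after $t$ silver labels. Fix $\xi\in(0,1)$.

**Upper bounds.** Query until some label has posterior probability at least $1-\delta$, and output that label. The error is at most $\delta$.

This test has stopped by time $t$ if $Z_t^{\theta,\theta'}\ge N-\log\pi_\theta$ for every $\theta'$ with $y(\theta')\neq y(\theta)$. For $t\ge(1+\xi)d(\theta)(N-\log\pi_\theta)$, Hoeffding's inequality therefore gives $\mathbb P_\theta(\tau>t)\le|\Theta|e^{-ct}$, with $c>0$ independent of $\delta$. Since $\xi$ is arbitrary,
$$\mathbb E_\theta\tau\le(d(\theta)+o(1))N.$$
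The cheaper of this test and immediate gold gives the routing bound.

For escalation, first buy $\lceil\sqrt N\rceil$ silver labels and compute the maximum-likelihood state $\hat\theta$. Buy gold if $d(\hat\theta)>\gamma$. Otherwise run the test on fresh labels. The error is still at most $\delta$. Since $\mathbb P_\theta(\hat\theta=\theta)\to1$, the cost is at most $(\mathbb E\min(d,\gamma)+o(1))N$.

**Lower bounds.** Consider policies with error $O(\delta)$. Fix $\theta$, let $\theta'$ attain $d(\theta)$, and set $t=\lfloor(1-\xi)d(\theta)N\rfloor$. Let $V$ be the event that the policy outputs $y(\theta)$ using no gold and at most $t$ silver labels.

The event $V$ depends only on the first $t$ silver labels and external randomness. Also $\mathbb P_{\theta'}(V)=O(\delta)$. By a change of measure and the law of large numbers,
$$\mathbb P_\theta(V)\le e^{(1-\xi/2)N}\,\mathbb P_{\theta'}(V)+\mathbb P_\theta\big(Z_t^{\theta,\theta'}>(1-\xi/2)N\big)\to0.$$
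Under $\theta$, the output is $y(\theta)$ with probability tending to one. So, with probability tending to one, the policy buys gold or more than $t$ silver labels.

Average over $\theta$ and let $\xi\to0$. The cost is at least $(\mathbb E\min(d,\gamma)-o(1))N$ for general policies, and at least $(\mathbb Ed-o(1))N$ for silver-only rules.

For routing policies, pass to a subsequence along which the gold probability converges to some $q$. If $q=1$, the cost is at least $(\gamma-o(1))N$. If $q<1$, the silver-only branch has error $O(\delta)$, so the cost is at least $(q\gamma+(1-q)\mathbb Ed-o(1))N$. Both bounds are at least $(\min(\mathbb Ed,\gamma)-o(1))N$.

**The largest saving.** The ratio $\mathbb E\min(d,\gamma)/\min(\mathbb Ed,\gamma)$ is nonincreasing for $\gamma\le\mathbb Ed$ and nondecreasing for $\gamma\ge\mathbb Ed$. At $\gamma=\mathbb Ed$, it equals
$$1-\frac{\mathbb E(d-\mathbb Ed)_+}{\mathbb Ed}=1-\frac{\mathbb E|d-\mathbb Ed|}{2\,\mathbb Ed}.\qquad\square$$
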